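# A SHORT PROOF OF THE SATURATION CONDITION FOR TWO-LEVEL FACTORIAL EXPERIMENTS WITH BINARY RESPONSE

Claude

*Autonomous unpublished manuscript*

***Abstract:*** We revisit the theorem of Mandal, Yang and Majumdar that determines when the locally D-optimal design for a $2^2$ experiment with binary response uses only three points. We show that sufficiency, uniqueness and necessity all follow from expanding one product of three linear factors and applying the inequality of arithmetic and geometric means once. We also give a short proof of their formula for the worst loss of efficiency of the uniform design. Both proofs extend to $2^k$ experiments in which one effect is left out of the model.

*Key words and phrases:* Arithmetic and geometric means, D-optimality, generalized linear model, saturated design, uniform design.

## 1. Introduction

When the response in a factorial experiment is binary, some level combinations are more informative than others, and the best design may omit one of them. Mandal, Yang and Majumdar (2010), henceforth MYM, determined when this happens for two factors and a main-effects model. A point is omitted exactly when its variance, meaning the reciprocal of the information in one observation, is at least the sum of the other three variances. This *saturation condition* is their Theorem 3.1.1, and Theorem 1 of the published version, Yang, Mandal and Majumdar (2012). It is our main subject. We also treat their Theorem 4.1.5, which gives the worst loss of efficiency of the uniform design.

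We know of two earlier approaches to the saturation condition. MYM split the D-criterion into four products, bound each of them, and make a separate calculation for the converse. Tong, Volkmer and Yang (2014) extend that approach to $N$ points and $N-1$ parameters. The second approach rests on the equivalence theorem of Kiefer and Wolfowitz (1960). Yang, Mandal and Majumdar (2016) use a version of that theorem to characterize minimally supported D-optimal $2^k$ designs. See also Idais (2019, Theorem 5.1), which follows the work of Gaffke, Idais and Schwabe (2019) on gamma models.

Our proof compares the D-criterion with a single product. The difference is the square of the proportion allocated to the point in question, times a factor that is positive and bounded. Positivity gives optimality and uniqueness, and boundedness gives the converse.

Section 2 fixes notation. The saturation theorem is in section 3, the uniform design in section 4, and the extension to $k$ factors in section 5. Section 6 has closing remarks, and the appendix contains the proofs in full.

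## 2. Preliminary Setup

Let the success probability $\mu$ be related by a link function to $\eta=\beta_0+\beta_1x_1+\beta_2x_2$. Number the points $(x_1,x_2)=(1,1),(1,-1),(-1,1),(-1,-1)$ from 1 to 4, and let $X$ be the $4\times3$ matrix with rows $(1,x_1,x_2)$. A *design* is a vector $\mathbf p=(p_1,p_2,p_3,p_4)$ of nonnegative proportions with sum 1. Its information matrix per observation is $X'WX$, where

$$W=\operatorname{diag}(w_1p_1,\dots,w_4p_4),\qquad w_i=\frac{(d\mu_i/d\eta_i)^2}{\mu_i(1-\mu_i)}.$$

Optimality is local in the sense of Chernoff (1953), so the $w_i$ are treated as known. Like MYM, we take them to be positive and put $v_i=1/w_i$.

Every $3\times3$ minor of $X$ is $\pm4$, so the Cauchy–Binet formula gives $|X'WX|=16\,w_1w_2w_3w_4\,L(\mathbf p)$, where

$$L(\mathbf p)=v_1p_2p_3p_4+v_2p_1p_3p_4+v_3p_1p_2p_4+v_4p_1p_2p_3. \tag{2.1}$$

A design is therefore *D-optimal* when it maximizes $L$.

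We write AM–GM for the inequality $y_1\cdots y_q\le\{(y_1+\cdots+y_q)/q\}^q$ for nonnegative numbers, in which equality holds only when the numbers are all equal.

## 3. Saturated D-Optimal $2^2$ Designs

### 3.1 The saturation condition

**Theorem 3.1** (MYM, Theorem 3.1.1). *If $v_1\ge v_2+v_3+v_4$, then $(0,1/3,1/3,1/3)$ is the only design that maximizes $L$, and the maximum is $v_1/27$. If $v_1<v_2+v_3+v_4$, then this design does not maximize $L$.*

The idea is that, after scaling to $v_1=1$, the polynomial $L$ consists exactly of the terms of degree at most one in $p_1$ in

$$(p_2+v_2p_1)(p_3+v_3p_1)(p_4+v_4p_1). \tag{3.1}$$

The three factors add up to $1+(v_2+v_3+v_4-1)p_1$. The saturation condition says that this sum does not increase with $p_1$.

The same proof gives the cost of keeping a point that the optimal design omits.

**Corollary 3.1.** *Suppose $s=(v_2+v_3+v_4)/v_1\le1$. Then the efficiency of every design satisfies*

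$$\left(\frac{L(\mathbf p)}{\max L}\right)^{1/3}\le 1-(1-s)p_1 .$$

### 3.2 Comparison with earlier proofs

For sufficiency, MYM apply AM–GM four times and follow the equality case through a chain of three inequalities. For necessity, they perturb the saturated design and work out a separate polynomial inequality. We apply AM–GM once. We also perturb the saturated design, but we keep the three factors in (3.1) equal, so that the expansion already made gives the answer.

With the equivalence theorem in hand, checking the condition is quick. That theorem, however, supplies the passage from a first-order condition to a global maximum, which is the substance of the result. Uniqueness then takes a further argument, such as strict concavity of the log determinant together with injectivity of $\mathbf p\mapsto X'WX$. Our proof needs none of these.

The bound we use has a classical origin. With $v_1=1$, take $\sqrt{w_j}\,\eta_j$, $j=2,3,4$, as parameters. The information matrix becomes $\operatorname{diag}(p_2,p_3,p_4)+p_1\mathbf u\mathbf u'$, where $\mathbf u=(\sqrt{v_2},\sqrt{v_3},-\sqrt{v_4})'$. Its determinant is $L$, and its diagonal entries are the factors in (3.1). Thus bounding $L$ by (3.1) is an instance of the inequality of Hadamard (1893). Bounding a determinant by way of its trace is also a standard step in proofs of the equivalence theorem. We claim neither idea as new, and the proof invokes neither result. The simplification comes from writing down the gap explicitly, which settles all three assertions together.

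## 4. Efficiency of uniform design

Let $S=v_1+v_2+v_3+v_4$ and $M=\max_{\mathbf p}L(\mathbf p)$. The uniform design has $L=S/64$, so its loss of efficiency is

$$R_u=1-\frac14\left(\frac SM\right)^{1/3}. \tag{4.1}$$

**Theorem 4.1** (MYM, Theorem 4.1.5). *Label the points so that $v_1$ is the largest of the $v_i$.*

*(1) Let $0<3a\le b$. Subject to $v_1\ge v_2+v_3+v_4$ and $a\le v_i\le b$ for all $i$, the maximum of $R_u$ is $1-\frac34(1+3a/b)^{1/3}$.*

*(2) Subject to $v_1<v_2+v_3+v_4$, the supremum of $R_u$ is $1-\frac34\,2^{1/3}\approx0.055$. It is not attained.*

If $b<3a$, no $\mathbf v$ meets the constraints in (1). MYM call the value in (2) a maximum and obtain it as a limit. They order the optimal proportions, show that the loss increases with $v_1$, and pass to the boundary of the region. Our proof of (2) needs no information about the optimal design. It uses the linearity of $L$ in $\mathbf v$ to reduce the bound to the single case $\mathbf v=(1,1,0,0)$. There $L=(p_1+p_2)p_3p_4$, a grouping that MYM use in their proof of the saturation condition.

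## 5. Extension: $2^k$ experiment

Let $k\ge2$, $N=2^k$ and $q=N-1$, and suppose the model contains every factorial effect except the $k$-factor interaction. Then $X$ is an $N\times N$ Hadamard matrix $F$ with one column removed. Since $F^{-1}=F'/N$, the cofactors of $F$ all have the same nonzero absolute value. By the Cauchy–Binet formula, $|X'WX|$ is a positive multiple of

$$L(\mathbf p)=\sum_{i=1}^N v_i\prod_{j\ne i}p_j .$$

With $S=\sum_i v_i$ and $M=\max L$, the loss of the uniform design is $R_u=1-(S/M)^{1/q}/N$.

**Theorem 5.1.** *(1) The design $(0,1/q,\dots,1/q)$ maximizes $L$ if and only if $v_1\ge v_2+\cdots+v_N$, and it is then the only maximizer.*

*(2) Subject to $\max_i v_i<S/2$, the supremum of $R_u$ is $1-(q/N)\,2^{1/q}$.*

Part (1) is due to Tong, Volkmer and Yang (2014, Lemmas 4 and 5). The value in part (2) is about $0.034$ for $k=3$ and $0.018$ for $k=4$.

## 6. Discussion

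The link function enters the proofs only through the positive numbers $v_i$, so they apply to other generalized linear models as well. They do rely on there being one more design point than parameters. For smaller models, see Yang, Mandal and Majumdar (2016).

We have not computed the optimal proportions when no point is omitted. Tong, Volkmer and Yang (2014) solve that problem. The worst loss of the uniform $2^2$ design over an arbitrary range $a\le v_i\le b$ is given by Yang, Mandal and Majumdar (2010).

## Appendix

### *1. Proof of Theorem 3.1 and Corollary 3.1*

Dividing $L$ by $v_1$, we may assume $v_1=1$. Put $s=v_2+v_3+v_4$ and $y_j=p_j+v_jp_1$ for $j=2,3,4$. Then $y_2+y_3+y_4=1+(s-1)p_1$, and multiplying out gives

$$y_2y_3y_4=L(\mathbf p)+p_1^2\,\bigl[v_2v_3v_4\,p_1+v_3v_4\,p_2+v_2v_4\,p_3+v_2v_3\,p_4\bigr]. \tag{A.1}$$

The bracket is a weighted average of four positive constants, so it is positive and bounded.

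**(1)** Let $s\le1$. By (A.1) and AM–GM,

$$L(\mathbf p)\le y_2y_3y_4\le\left(\frac{1+(s-1)p_1}{3}\right)^3\le\frac1{27}. \tag{A.2}$$

Equality in the first step forces $p_1=0$. Then $y_j=p_j$, and equality in the second forces $p_2=p_3=p_4=1/3$. This design does give $L=1/27$. The corollary follows by taking cube roots in (A.2).

**(2)** Let $s>1$. Take $p_1=\epsilon$ and make the $y_j$ equal, that is, set $p_j=\{1+(s-1)\epsilon\}/3-v_j\epsilon$ for $j=2,3,4$. These proportions sum to 1. For small $\epsilon>0$ they are positive, and (A.1) gives

$$L(\mathbf p)=\left(\frac{1+(s-1)\epsilon}{3}\right)^3-O(\epsilon^2)>\frac1{27}. \qquad\Box$$

### *2. Proof of Theorem 4.1*

By (4.1), we need the infimum of $S/M$ in each case.

**(1)** Theorem 3.1 gives $M=v_1/27$. Hence

$$\frac SM=27\left(1+\frac{v_2+v_3+v_4}{v_1}\right)\ge27\left(1+\frac{3a}b\right),$$

with equality at $\mathbf v=(b,a,a,a)$.

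**(2)** Scale so that $S=2$. Then $\mathbf v$ lies in the polytope

$$K=\Bigl\{\mathbf v:\ 0\le v_i\le1,\ \textstyle\sum_i v_i=2\Bigr\}.$$

Its vertices are the permutations of $(1,1,0,0)$. Indeed, a point of $K$ with one non-integer coordinate has a second, and a small amount can be moved between the two in either direction.

For fixed $\mathbf p$, $L$ is linear in $\mathbf v$, so it is largest at a vertex. Up to relabeling, its value there is

$$(p_1+p_2)\,p_3\,p_4\le\frac1{27}, \tag{A.3}$$

by AM–GM. Thus $S/M\ge54$. On the other hand, the design $(0,1/3,1/3,1/3)$ shows that $S/M\le27S/v_1$, and this tends to 54 for $\mathbf v$ proportional to $(3-\epsilon,1,1,1)$ as $\epsilon\downarrow0$. The infimum is therefore 54.

To see that it is not attained, note that $0<v_i<1$ for all $i$, so $\mathbf v$ is in the relative interior of $K$. Hence $L(\mathbf p)=1/27$ would require equality in (A.3) at every vertex. All four $p_i$ would then equal $1/3$, which is impossible. $\Box$

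### *3. Proof of Theorem 5.1*

**(1)** Scale to $v_1=1$, and put $s=\sum_{j\ge2}v_j$ and $y_j=p_j+v_jp_1$ for $j\ge2$. Then

$$\sum_{j\ge2}y_j=1+(s-1)p_1,\qquad \prod_{j\ge2}y_j=L(\mathbf p)+p_1^2\,C(\mathbf p),$$

where $C$ is a polynomial with nonnegative coefficients that contains the term $v_2\cdots v_N\,p_1^{q-2}$. So $C$ is bounded on the set of designs, and positive when $p_1>0$.

If $s\le1$, AM–GM gives $L\le\prod_j y_j\le q^{-q}$, with equality throughout exactly when $p_1=0$ and the other proportions are equal. If $s>1$, take $p_1=\epsilon$ and $p_j=\{1+(s-1)\epsilon\}/q-v_j\epsilon$ for $j\ge2$. For small $\epsilon>0$ this is a design, and

$$L=q^{-q}\{1+(s-1)\epsilon\}^q-O(\epsilon^2)>q^{-q}.$$

**(2)** Scale to $S=2$ and define $K$ as above, now in $N$ coordinates. By the same argument, its vertices are the permutations of $(1,1,0,\dots,0)$. At a vertex, up to relabeling, $L=(p_1+p_2)p_3\cdots p_N\le q^{-q}$. Hence $S/M\ge2q^q$.

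The design $(0,1/q,\dots,1/q)$ gives $S/M\le q^qS/v_1$, which tends to $2q^q$ for $\mathbf v$ proportional to $(q-\epsilon,1,\dots,1)$ as $\epsilon\downarrow0$. The infimum of $S/M$ is therefore $2q^q$, which gives the stated value. $\Box$
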